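# The Largest Eigenvalue of a Deformed Gaussian Matrix when the Spike Depends on the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We let the direction of a rank one spike range over an arbitrary compact set $T$ of unit vectors and be chosen after the noise is seen. Let $r$ be the mean square Gaussian width of $T$. Suppose that $1\ll r\ll n$ and that, at or below the phase transition, $r$ exceeds a stated power of $n$. We prove that the expected maximal displacement of the top eigenvalue has order $(r/n)^{1/2}$, $(r/n)^{2/3}$ and $r/n$ above, at and below the transition, and we find the best constants on both sides. The classical limit holds uniformly on $T$ if and only if $r=o(n)$. We treat the deformed GOE and the spiked population model with $p/n\to c_0\in(0,1)$.

## 1. Introduction

We ask over how many spike directions the usual description of the top eigenvalue can hold at once, and how small its error can be.

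### 1.1 Models and earlier results

Let $G$ be an $n\times n$ GOE matrix with off-diagonal variance $1/n$, and let $v$ be a fixed unit vector. The top eigenvalue of $G+\theta vv^*$ tends to $\lambda_\theta=\theta+1/\theta$ if $\theta>1$, and to $\lambda_\theta=2$ if $0<\theta\le1$. The spiked population model has a similar transition. See [2, 3, 4].

Peng [1] studied deviation bounds for both models when the rank $r$ of the deformation grows. The upper tail bound there becomes informative at deviations of order $\sqrt{(r/n)\log(n/r)}$. It comes from a union bound over a net in the range of the deformation. If $\Pi_V$ is the projection on a subspace $V$, then
$$\lambda_1(G+\theta\Pi_V)=\max_{v\in V,\ |v|=1}\lambda_1(G+\theta vv^*).\tag{1.1}$$
So a spike of multiplicity $r$ acts as one spike whose direction is picked from a sphere after the noise is known. A union bound makes little use of linear structure. This suggests replacing the sphere by a general set, and asking whether some sets of the same size give a much smaller error.

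Other work on growing rank concerns one deformation, independent of the noise [5, 6, 7]. Gaussian comparison gives accurate upper bounds on spectral edges [8, 9], and chaining bounds suprema of quadratic forms from above, up to constants [10]. Exact asymptotics are known for the related problem of maximizing over principal minors [11, 12]. We know of no earlier lower bound with the best constant that holds for every set of directions.

### 1.2 Main results

For $T\subset S^{n-1}$ and a standard Gaussian vector $g$, put
$$r=r(T)=E\max_{v\in T}(g,v)^2,\qquad \Delta=\max_{v\in T}\lambda_1(G+\theta vv^*)-\lambda_\theta .$$
For the unit sphere of a subspace, $r$ is the dimension. Let $r\to\infty$ and $r=o(n)$, and fix $\theta$ and $\epsilon_0>0$. Theorem 3.1 gives the following bounds on $E\Delta$, up to factors $1+o(1)$.

| Regime | Lower bound | Upper bound |
|---|---|---|
| $\theta>1$ | $\sqrt2\,\sqrt{(1-\theta^{-2})r/n}$ | $2\sqrt{(1-\theta^{-2})r/n}$ |
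| $\theta=1$, $r\ge n^{\epsilon_0}$ | $(3/2)^{2/3}(r/n)^{2/3}$ | $3\cdot2^{-2/3}(r/n)^{2/3}$ |
| $\theta<1$, $r\ge n^{1/3+\epsilon_0}$ | $\frac{\theta}{1-\theta}\cdot\frac rn$ | $\frac{\theta}{1-\theta}\cdot\frac rn$ |

Every entry is attained. Below the transition the width alone determines the displacement to first order. At and above it, suitable subspaces move the eigenvalue the most, and suitable sets of sparse vectors move it the least.

The upper bounds are a routine use of Gaussian comparison. Our contribution is the lower bounds. They follow from a lower bound for a randomly rotated quadratic form on an arbitrary set (Theorem 3.4).

Several ingredients of its proof are borrowed. The guiding idea, that half-spaces are extremal under nonnegative correlations, is from Neeman [13]. Comparison through a smooth maximum and integration by parts follows [14, 15]. Negative overlaps are removed by Talagrand's positivity principle, in Panchenko's form [16].

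## 2. Notation

We write $(x,y)$ for the inner product, $x^*$ for the transpose, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. Also $x_-=\max(-x,0)$.

Sets $T\subset S^{N-1}$ are deterministic, compact and nonempty. The Gaussian width is $w(T)=E\max_{v\in T}(g,v)$. By the Gaussian Poincaré inequality,
$$w(T\cup-T)^2\le r(T)\le w(T\cup-T)^2+1 .$$
The matrix $O$ is Haar distributed on $SO(N)$. Sets and matrices may depend on $N$, limits are taken as $N\to\infty$, and $o_P(1)$ tends to zero in probability. Constants $C$ do not depend on $N$.

## 3. Statement of Main Results

In both models $L(v)$ denotes the top eigenvalue when the spike has direction $v$, and $\Delta=\max_{v\in T}L(v)-\lambda_\theta$.

**Theorem 3.1.** *Let $L(v)=\lambda_1(G+\theta vv^*)$ with $\theta>0$ fixed, and fix $\epsilon_0>0$. Suppose that $r=r(T)\to\infty$ and $r=o(n)$.*

*(i) If $\theta>1$, put $t_n=\sqrt{(1-\theta^{-2})r/n}$. Then*
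$$\sqrt2-o(1)\le E\Delta/t_n\le2+o(1).$$
*Moreover $\min_{v\in T}L(v)\le\lambda_\theta-(\sqrt2-o_P(1))t_n$.*

*(ii) If $\theta=1$ and $r\ge n^{\epsilon_0}$, put $t_n=(r/n)^{2/3}$. Then*
$$(3/2)^{2/3}-o(1)\le E\Delta/t_n\le3\cdot2^{-2/3}+o(1).$$

*(iii) If $\theta<1$ and $r\ge n^{1/3+\epsilon_0}$, put $t_n=\frac{\theta}{1-\theta}\cdot\frac rn$. Then $E\Delta/t_n\to1$.*

*(iv) In (i) and (ii), the lower constant for $E\Delta$ is attained by $T=\{j^{-1/2}\mathbf 1_S:|S|=j\}$ whenever $\sqrt n\le j=o(n)$. The upper constant is attained by unit spheres of subspaces with $r/n\to0$ sufficiently slowly.*

**Theorem 3.2.** *Let $Z$ be a $p\times n$ standard Gaussian matrix with $c=p/n\to c_0\in(0,1)$. For $v\in S^{p-1}$ put*
$$\Sigma_v=I+(\theta-1)vv^*,\qquad L(v)=\lambda_1\big(\Sigma_v^{1/2}ZZ^*\Sigma_v^{1/2}/n\big).$$
*Let $\lambda_\theta=\theta+c\theta/(\theta-1)$ if $\theta>1+\sqrt c$, and $\lambda_\theta=(1+\sqrt c)^2$ otherwise. Then Theorem 3.1 holds for $T\subset S^{p-1}$, under the same conditions on $r$, with these cases and scales:*

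*(i) $\theta>1+\sqrt{c_0}$ fixed, and $t_n=\theta\sqrt{(1-c/(\theta-1)^2)\,r/n}$;*

*(ii) $\theta=1+\sqrt c$, and $t_n=c^{-1/6}(1+\sqrt c)^{4/3}(r/n)^{2/3}$;*

*(iii) $1<\theta<1+\sqrt{c_0}$ fixed, and $t_n=\dfrac{(1+\sqrt c)^2(\theta-1)}{\sqrt c\,(1+\sqrt c-\theta)}\cdot\dfrac rn$.*

**Theorem 3.3.** *In either model, with $\theta$ as above and any sequence of sets $T$, we have $\max_{v\in T}|L(v)-\lambda_\theta|\to0$ in probability if and only if $r(T)=o(n)$.*

Thus, in the stated ranges, the scale $\sqrt{(r/n)\log(n/r)}$ of [1] can be lowered to $t_n$ for every set of directions, and below the order of $t_n$ for none.

The last assertion of Theorem 3.1(i) also shows that the lower tail bound in [1, Theorem 3.1(ii)] needs a correction when multiplicities grow. By interlacing, $\lambda_r(G+\theta\Pi_V)\le L(v)$ for each unit $v\in V$. So $\lambda_r(G+\theta\Pi_V)\le\lambda_\theta-1.4\,t_n$ with probability tending to one. The bound as stated in [1] would make this probability tend to zero.

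All our lower bounds come from the next theorem. For positive definite $M$, put $D(M)=\operatorname{tr}(M-I-\log M)$.

**Theorem 3.4.** *Let $T\subset S^{N-1}$ with $r=r(T)\to\infty$ and $r=o(N)$. Let $Q$ be symmetric and $M$ positive definite, both deterministic, with $\limsup D(M)/r<1$. Put $\bar q=\operatorname{tr}(MQ)/\operatorname{tr}M$. Then*
$$\max_{v\in T}\,(Ov)^*Q(Ov)\ \ge\ \bar q-o_P(1)\,\frac{\sqrt r\,\|Q-\bar qI\|_F+r\|Q-\bar qI\|}{N}.$$

## 4. Outline of Proof

This section is informal. In the GOE case, $L(v)\ge\lambda$ means that $v^*(\lambda-G)^{-1}v\ge1/\theta$. We must therefore show that a randomly rotated copy of $T$ meets a cone $\{x^*Qx\ge0\}$. A set of $e^{r/2}$ independent points meets the cone once its measure is well above $e^{-r/2}$. We show that every set with $r(T)=r$ does about as well.

We enlarge the cone along the flow $Q_u=Q(I-uQ)^{-1}$, and follow the squared width of the part of $T$ that lands inside. At the end of the flow this is almost $r$. Its derivative in $u$ turns out to be at most $-\operatorname{tr}Q_u$. Going back to $u=0$ thus costs at most $\log\det(I-uQ)$, which is less than $r$, so something is left.

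To bound the derivative we integrate by parts twice: once in $O$, and once in the Gaussian vector that measures the width. The two identities differ by a sum over pairs of points. By the symmetry of $Q_u$, pairs with nonnegative inner product have the right sign up to a small error. The positivity principle makes the remaining pairs negligible.

## 5. Rotated Quadratic Forms: Proof of Theorem 3.4

Replace $T$ by a finite subset of $T\cup-T$ whose width $w$ satisfies $w^2/r\to1$. Put $\tau_v=(g,v)/w$. Then $\max_v\tau_v\to1$ in $L^2$ and $E\max_v|\tau_v|\le C$.

### 5.1 A Smooth Maximum

**Lemma 5.1.** *There are a smooth random function $\Phi$ on $\mathbb R^T$ and a random variable $\Xi\ge0$, jointly independent of $g$, with $E\Xi^2\to0$ and the following properties. Write $\pi_v=\partial_v\Phi$ and $K_{vz}=-\partial_v\partial_z\Phi$.*

*(a) $\pi$ is a probability vector, and $K_{vz}\ge0$ for $v\ne z$.*

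*(b) $\max_vh_v-\Xi\le\Phi(h)\le\sum_v\pi_v(h)h_v+\Xi$ for all $h$.*

*(c) $\sup_hE\sum_{v\ne z}K_{vz}(h+\tau)\,(v,z)_-=o(w^2)$.*

*Proof.* Fix $\epsilon\in(0,1)$. By Sudakov's inequality, $T$ splits into cells $T_1,\dots,T_J$ with $\log J\le Cw^2/\epsilon^2$, where $T_i$ lies within $\epsilon$ of a point $v^i\in T_i$. Take $\xi$ from Proposition 8.2 with parameter $\epsilon^4$. Put $\beta=w^2/\epsilon^3$ and $\beta'=\beta+\epsilon^{-1}\log|T|$, and define
$$\Phi_i(h)=\frac1{\beta'}\log\sum_{v\in T_i}e^{\beta'h_v},\qquad \Phi(h)=\frac1\beta\log\sum_{i}e^{\beta\Phi_i(h)+\xi(v^i)}.$$
For $v,z$ in different cells, $K_{vz}=\beta\pi_v\pi_z$. Within a cell there is an additional nonnegative term, since $\beta'\ge\beta$. This gives (a).

The entropy of a probability vector is at most the logarithm of its length. Hence (b) holds with
$$\Xi=\epsilon+\beta^{-1}\big(\log J+\max_i|\xi(v^i)|\big),$$
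and $\limsup E\Xi^2\le C\epsilon^2$.

The rows of the Hessian of $\Phi$ sum to zero. Gaussian integration by parts at the point $h+\tau$ therefore gives
$$E\sum_{v\ne z}K_{vz}\,(1-(v,z))=w^2\,E\sum_v\pi_v\tau_v\le w^2 .$$
So the pairs with $(v,z)\ge-3\epsilon$ contribute at most $3\epsilon w^2$ to (c). Any other pair lies in distinct cells whose centers have inner product below $-\epsilon$. By Proposition 8.2, applied conditionally on $g$, these pairs contribute at most $\beta\epsilon^4=\epsilon w^2$. Now let $\epsilon\to0$ slowly with $N$. ∎

### 5.2 The Flow

Subtract $\bar qI$ from $Q$ and rescale. We may then assume
$$\operatorname{tr}(MQ)=0,\qquad\|Q\|\le1,\qquad\|Q\|_F\le w .$$
In particular $\lambda_1(Q)\ge0$. Fix $\eta\in(0,\frac12)$ with $D(M)\le(1-2\eta)w^2$ for large $N$, and fix $\delta\in(0,\frac12)$. It suffices to show that
$$P\Big(\max_v Nw^{-2}(Ov)^*Q(Ov)\ge-3\delta\Big)\to1.\tag{5.1}$$
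From now on constants may depend on $\eta$ and $\delta$.

For $u\ge0$ with $I-uQ$ positive definite, put
$$Q_u=Q(I-uQ)^{-1},\qquad\mu(u)=w^{-2}\operatorname{tr}Q_u,\qquad\kappa(u)=\lambda_1(Q_u).$$
Apply $\log\det B\le\operatorname{tr}B-N$ to $B=M^{1/2}(I-uQ)M^{1/2}$. This gives
$$-\int_0^u\mu=w^{-2}\log\det(I-uQ)\le w^{-2}D(M)\le1-2\eta.\tag{5.2}$$
Let $U$ be the first $u\ge0$ at which $\mu+\eta\kappa\ge-\delta/2$. Up to that time, (5.2) implies
$$\delta u/2-\eta\log(1-u\lambda_1(Q))\le1 .$$
So $U$ exists, $U\le2/\delta$, and $1-U\lambda_1(Q)\ge e^{-1/\eta}$. Consequently $\|Q_u\|\le C$ and $\|Q_u\|_F\le Cw$ on $[0,U]$. Also $\mu<0$ on $[0,U)$.

With $x_v=Ov$, define
$$F_v=\frac N{w^2}x_v^*Q_ux_v,\qquad A_v=\frac N{w^2}|Q_ux_v|^2,\qquad a_v=\frac{\sqrt N}{w}\big(Q_ux_v-(x_v^*Q_ux_v)x_v\big).$$
Then $\partial_uF_v=A_v$ and $|a_v|^2=A_v-(w^2/N)F_v^2$. By Lemma 8.3, $A_*=\max_vA_v$ satisfies $EA_*\le C$.

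Choose a smooth $\psi$ that equals $-1$ on $(-\infty,-2\delta]$ and $0$ on $[-\delta,\infty)$, with $\psi'>0$ in between and $\sqrt{\psi'}$ Lipschitz. Let $\zeta$ be uniform on $[1,1+1/w]$. Take $O$, $g$, $\zeta$ and $(\Phi,\Xi)$ independent, and set
$$H_v=\tau_v+\zeta\psi(F_v),\qquad Y(u)=\Phi(H),\qquad b_v=\zeta\psi'(F_v).$$
Below, $\pi$ and $K$ are evaluated at $H$, and $\langle f\rangle=\sum_v\pi_vf_v$.

### 5.3 The Differential Inequality

**Lemma 5.2.** *Uniformly for $u\in[0,U)$, $\ \frac d{du}EY^2\le-\mu(u)+o(1)$.*

*Proof.* Fix $\epsilon>0$. Choose a smooth $\omega:\mathbb R\to[0,1]$ with compact support in $(-2\delta,-\delta)$, with $\sqrt\omega$ Lipschitz and $(1-\omega)\psi'\le\epsilon$. Write $\omega_v=\omega(F_v)$.

We have $\frac d{du}EY^2=2E[Y\langle bA\rangle]$. Lemma 5.1(b) gives $\langle(Y-H)_+\rangle\le3\Xi$, and $H_v\le\tau_v$. Also $|F_v|\le1$ wherever $b_v\ne0$, so
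$$0\le b_vA_v-\omega_vb_v|a_v|^2\le2\epsilon A_*+Cw^2/N .$$
Since $A_*$ is independent of $g$ and $\Xi$, it follows that
$$\frac d{du}EY^2\le2E\langle\omega b|a|^2\tau\rangle+C\epsilon+o(1),\tag{5.3}$$
where $C$ does not depend on $\epsilon$.

*Integration by parts in $g$* gives
$$E\langle\omega b|a|^2\tau\rangle=\frac1{w^2}E\sum_{v,z}\partial_v\partial_z\Phi\cdot\omega_vb_v|a_v|^2(v,z).\tag{5.4}$$

*Integration by parts in $O$.* For $i<j$, let $\mathcal D_{ij}$ be the derivative along left multiplication by rotations of the $(i,j)$ coordinate plane. On functions of $x_v$, the operator $\sum\mathcal D_{ij}^2$ is the spherical Laplacian. Hence
$$\sum_{i<j}\mathcal D_{ij}^2F_v=-2N(F_v-\mu),\qquad\sum_{i<j}\mathcal D_{ij}F_v\,\mathcal D_{ij}F_z=\frac{4N}{w^2}\Gamma_{vz},\tag{5.5}$$
where
$$\Gamma_{vz}=(v,z)(a_v,a_z)-(a_v,x_z)(a_z,x_v).$$
Note that $\Gamma_{vv}=|a_v|^2$. Multiply the first identity in (5.5) by $\pi_v\omega_v$, integrate by parts, and sum over $v$:
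$$E\langle\omega\,(F-\mu)\rangle=\frac2{w^2}E\Big[\langle\omega'(F)|a|^2\rangle+\sum_{v,z}\partial_v\partial_z\Phi\cdot\omega_vb_z\Gamma_{vz}\Big].\tag{5.6}$$
The left side is at most $-\mu$, because $\mu<0$ and $F<0$ on the support of $\omega$. The term with $\omega'$ is $O(w^{-2})$.

Subtract twice (5.4) from (5.6). The terms with $v=z$ cancel, and symmetrizing the others gives
$$2E\langle\omega b|a|^2\tau\rangle\le-\mu-\frac1{w^2}E\sum_{v\ne z}K_{vz}B_{vz}+o(1),\tag{5.7}$$
where
$$B_{vz}=(v,z)\big(\omega_vb_v|a_v|^2+\omega_zb_z|a_z|^2\big)-(\omega_vb_z+\omega_zb_v)\Gamma_{vz}.$$

*A lower bound for $B_{vz}$.* Because $Q_u$ is symmetric,
$$(a_v,x_z)-(a_z,x_v)=\frac w{\sqrt N}(v,z)(F_z-F_v).$$
Using $st\ge-(s-t)^2/4$ and $w^2\le N$, we get
$$\Gamma_{vz}\le|(v,z)|\,|a_v||a_z|+\tfrac14(F_v-F_z)^2 .$$
Write $(v,z)=|(v,z)|-2(v,z)_-$ in the first term of $B_{vz}$, and apply the arithmetic–geometric mean inequality. This yields
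$$B_{vz}\ge-A_*\big(\sqrt{\omega_vb_z}-\sqrt{\omega_zb_v}\big)^2-\tfrac14(\omega_vb_z+\omega_zb_v)(F_v-F_z)^2-CA_*(v,z)_- .$$
The first two terms have size at most $C_\epsilon(1+A_*)\min(|F_v-F_z|,1)^2$. They vanish unless $F_v$ or $F_z$ lies in the support of $\omega$. In that case
$$\min(|F_v-F_z|,1)\le C_\epsilon|\psi(F_v)-\psi(F_z)|,$$
because $\psi$ is monotone and $\psi'$ is bounded below near that support. Therefore
$$B_{vz}\ge-C_\epsilon(1+A_*)\big[(\psi(F_v)-\psi(F_z))^2+(v,z)_-\big].\tag{5.8}$$

*Summing over pairs.* As a function of $\zeta$,
$$\partial_\zeta Y=\langle\psi(F)\rangle\in[-1,0],\qquad\partial_\zeta^2Y=\tfrac12\sum_{v\ne z}K_{vz}(\psi(F_v)-\psi(F_z))^2 .$$
So the average of $\partial_\zeta^2Y$ over $\zeta$ is at most $w$. Use this for the first term of (5.8). For the second, use Lemma 5.1(c) conditionally on $(O,\zeta)$. Since $A_*$ depends only on $O$, we obtain
$$E\sum_{v\ne z}K_{vz}B_{vz}\ge-o(w^2).$$
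Combine this with (5.3) and (5.7), and let $\epsilon\to0$. ∎

### 5.4 The Two Ends of the Flow

First take $u=U$. Let $e$ be a unit top eigenvector of $Q_U$. Let $g'$ be $O^*e$ multiplied by an independent $\chi_N$ variable. Then $g'$ is standard Gaussian and independent of $g$.

Let $\hat v$ maximize $(\sqrt{1-\eta}\,g+\sqrt\eta\,g',v)$ over $T$. The maximum is $w+O_P(1)$, and $\hat v$ is independent of $-\sqrt\eta\,g+\sqrt{1-\eta}\,g'$. Hence
$$\tau_{\hat v}=\sqrt{1-\eta}+o_P(1),\qquad Nw^{-2}(e,x_{\hat v})^2=\eta+o_P(1).$$
Given $(g,g')$, the component of $x_{\hat v}$ orthogonal to $e$ is uniform on a sphere of radius $1-o_P(1)$. Its contribution to $F_{\hat v}$ has conditional mean $(1+o_P(1))(\mu-\kappa/w^2)$. Its conditional variance is at most $C\|Q_U\|_F^2/w^4$, which tends to zero. Thus
$$F_{\hat v}=\eta\kappa+(1+o_P(1))\mu+o_P(1).$$
At time $U$ we have $\mu+\eta\kappa\ge-\delta/2$ and $0\le\kappa\le C$. So $F_{\hat v}\ge-\delta$, and hence $H_{\hat v}=\tau_{\hat v}$, with probability tending to one. This gives $\liminf EY(U)^2\ge1-\eta$. By Lemma 5.2 and (5.2),
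$$\liminf EY(0)^2\ge\eta .$$

Now take $u=0$, and let $\mathcal E=\{\max_vF_v>-2\delta\}$. We always have
$$\max_v\tau_v-\zeta\le\max_vH_v\le\max_v\tau_v,$$
with equality on the left outside $\mathcal E$. So $|Y(0)|\le1_{\mathcal E}$ up to a term that tends to zero in $L^2$. Hence $\liminf P(\mathcal E)\ge\eta$.

The Poincaré inequality on $SO(N)$ reads $\operatorname{Var}f\le(C/N)E\sum(\mathcal D_{ij}f)^2$; see [21]. With (5.5) it gives
$$\operatorname{Var}(\max_vF_v)\le Cw^{-2}EA_*\to0 .$$
Together with $\liminf P(\mathcal E)>0$, this proves (5.1). ∎

## 6. The Two Models: Proof of Theorems 3.1, 3.2 and 3.3

Let $W$ be the undeformed $N\times N$ matrix. Put $R=(\lambda-W)^{-1}$, $m_N(\lambda)=N^{-1}\operatorname{tr}R$ and $\rho=r/N$. Let $m(\lambda)$ be the same transform of the semicircle law, or of the Marchenko–Pastur law with ratio $c$. The two models differ only in the following data.

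| | Deformed GOE | Spiked population |
|---|---|---|
| $N,\ W$ | $n,\ G$ | $p,\ ZZ^*/n$ |
| $\Lambda(s)$ | $s+1/s$ | $s+cs/(s-1)$ |
| $s_0$ | $1$ | $1+\sqrt c$ |
| $m(\Lambda(s))$, $s\ge s_0$ | $1/s$ | $1/(s-1+c)$ |
| $\gamma$ | $1$ | $c^{-3/4}(1+\sqrt c)^{-2}$ |
| $y(\lambda)$ | $1/\theta$ | $\theta/((\theta-1)\lambda)$ |
| $k(s)$ | $\theta/s$ | $s^2(\theta-1)/(s-1)$ |

The spectral edge is $\lambda_+=\Lambda(s_0)$, and $\lambda_\theta=\Lambda(\max(\theta,s_0))$. Near the edge, $m(\lambda_++t)=m(\lambda_+)-\gamma\sqrt t+O(t)$.

Always $L(v)\ge\lambda_1(W)$. For $\lambda>\lambda_1(W)$ we have the usual criterion (compare [4])
$$L(v)<\lambda\iff\lambda-W-vv^*/y(\lambda)\text{ is positive definite}\iff v^*Rv<y(\lambda).\tag{6.1}$$
The Gaussian Poincaré inequality gives $\operatorname{Var}\Delta=O(1/n)$.

### 6.1 Upper Bounds

We claim that for every $T$ and every $s>\theta$,
$$E\max_{v\in T}L(v)\le\Lambda(s)+\frac rn\cdot\frac{k(s)}{s-\theta}+\frac\theta n.\tag{6.2}$$

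For the GOE, the increments of $x^*Gx$ on the sphere are dominated by those of $2(g,x)/\sqrt n$, as in [1]. Completing the square gives
$$\frac{2(g,x)}{\sqrt n}+\theta(x,v)^2\le s+\frac1ng^*(s-\theta vv^*)^{-1}g=s+\frac{|g|^2}{ns}+\frac{k(s)}{s-\theta}\cdot\frac{(g,v)^2}n .$$
Proposition 8.1 now gives (6.2), even without its last term.

For the population model, $\max_v\sqrt{nL(v)}$ is the maximum of $x^*Zz$ over unit vectors $z$ and over $x$ with $x^*\Sigma_v^{-1}x=1$ for some $v\in T$. Compare this process with $|x|(g',z)+(g,x)$, where $g'\in\mathbb R^n$ is an independent standard Gaussian vector. The squared increments of the second process exceed those of the first by
$$(|x|-|x'|)^2+2\big(|x||x'|-(x,x')\big)\big(1-(z,z')\big)\ge0 .$$
By Cauchy–Schwarz,
$$\big(|x||g'|+(g,x)\big)^2\le s|g'|^2+g^*(\Sigma_v^{-1}-s^{-1})^{-1}g=s|g'|^2+\frac{s|g|^2}{s-1}+\frac{k(s)}{s-\theta}(g,v)^2 .$$
Proposition 8.1 and $\operatorname{Var}\max_v\sqrt{L(v)}\le\theta/n$ give (6.2).

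It remains to choose $s$. In cases (i) and (ii) the optimal $s$ is $\theta+d$ with $d\to0$. To leading order, the bound on $E\Delta$ is then
$$\Lambda'(\theta)d+\frac{k(\theta)r}{nd}\quad\text{in case (i)},\qquad\tfrac12\Lambda''(\theta)d^2+\frac{k(\theta)r}{nd}\quad\text{in case (ii)}.$$
The minima over $d$ are $2t_n$ and $3\cdot2^{-2/3}t_n$. In case (iii), $s=s_0$ gives $t_n$. In all cases $1/n=o(t_n)$.

### 6.2 Lower Bounds

Given its eigenvalues, $W$ is distributed as a diagonal matrix conjugated by $O$. Fix any sequence of spectra that satisfies the bounds of Proposition 8.4, with $b$ small in terms of $\epsilon_0$. Since the sequence is arbitrary, the conditional estimates below are uniform on that event.

Integration by parts gives, for $\lambda-\lambda_+\ge2N^{b-2/3}$,
$$|m_N-m|\le\frac{2N^{b-1}}{\lambda-\lambda_+},\qquad|m_N'-m'|\le\frac{4N^{b-1}}{(\lambda-\lambda_+)^2}.\tag{6.3}$$
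In cases (ii) and (iii), our assumptions on $r$ give $t_n\gg N^{b-2/3}$. So for $\lambda=\lambda_++t$ with $t\asymp t_n$,
$$m_N(\lambda)=m(\lambda_+)-(\gamma+o(1))\sqrt t,\qquad\|R\|=\frac{1+o(1)}t,\qquad\|R\|_F^2\le\frac{CN}{\sqrt t}.\tag{6.4}$$

In case (i), put $\nu=-m'(\lambda_\theta)-m(\lambda_\theta)^2>0$. In the three cases define, respectively,
$$t^-=\frac{\sqrt{2\rho\nu}}{(y-m)'(\lambda_\theta)},\qquad t^-=\Big(\frac{3\rho}{2\gamma}\Big)^{2/3},\qquad t^-=\frac{\rho}{(y-m)(\lambda_+)} .$$
By the table, these equal $\sqrt2\,t_n$, $(3/2)^{2/3}t_n$ and $t_n$.

Fix $0<\alpha<\alpha'<1$, and put $t=\alpha t^-$ and $\lambda=\lambda_\theta+t$. We apply Theorem 3.4 in the eigenbasis of $W$, with $Q=R$. Let $e$ be a unit top eigenvector of $W$.

*Case (i).* Take $M=I+\alpha'\sqrt{2\rho/\nu}\,(R-m_N(\lambda)I)$. By (6.3), $D(M)=(\alpha'^2+o(1))r$, and
$$\bar q=m(\lambda)+(\alpha'+o(1))\sqrt{2\rho\nu},\qquad y(\lambda)=m(\lambda)+(\alpha+o(1))\sqrt{2\rho\nu}.$$
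The error in Theorem 3.4 is $o_P(\sqrt\rho)$.

*Case (ii).* For small $\epsilon>0$, put $\lambda'=\lambda_++\epsilon^2t$ and
$$M=(\lambda-W)(\lambda'-W)^{-1}+2\epsilon\gamma t^{3/2}N\,ee^*.$$
The second summand only increases $\det M$. So by (6.4),
$$\frac{D(M)}N\le\int_{\lambda'}^\lambda\big(m_N(\lambda')-m_N(x)\big)dx+2\epsilon\gamma t^{3/2}\le\Big(\frac23+2\epsilon+o(1)\Big)\gamma t^{3/2}.$$
Thus $\limsup D(M)/r\le(1+3\epsilon)\alpha^{3/2}<1$ for small $\epsilon$. Next, $\operatorname{tr}M=N(1+O(t))$, and
$$N^{-1}\operatorname{tr}(MR)=m_N(\lambda')+2\epsilon\gamma t^{3/2}\|R\|=m(\lambda_+)+(\epsilon\gamma+o(1))\sqrt t .$$
On the other hand $y(\lambda)=m(\lambda_+)+O(t)$. The error in Theorem 3.4 is $o_P(\sqrt\rho\,t^{-1/4}+\rho/t)=o_P(\sqrt t)$.

*Case (iii).* Take $M=I+\alpha'r\,ee^*$. Then $D(M)\le\alpha'r$, and
$$\bar q=m(\lambda_+)+\frac{\alpha'}{\alpha}(y-m)(\lambda_+)+o(1).$$
The error in Theorem 3.4 is $o_P(1)$.

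In each case $\bar q-y(\lambda)$ is positive and dominates the error. By (6.1), $P(\Delta\ge\alpha t^-)\to1$.

We pass to expectations. In case (i), $\operatorname{Var}\Delta=o(t_n^2)$. In the other cases $\Delta\ge\lambda_1(W)-\lambda_+$. Proposition 8.4 and $E\|W\|^2\le C$ then give $E\Delta_-=o(t_n)$. Letting $\alpha\to1$ proves $E\Delta\ge(1-o(1))t^-$.

For the minimum in (i), repeat case (i) with $\lambda=\lambda_\theta-t$, $Q=-R$ and $M=I-\alpha'\sqrt{2\rho/\nu}\,(R-m_N(\lambda)I)$. With probability tending to one, some $v\in T$ has $v^*Rv<y(\lambda)$. Then $L(v)<\lambda$ by (6.1).

### 6.3 Extremal Sets

*Sparse vectors.* Let $T=\{j^{-1/2}\mathbf 1_S:|S|=j\}$, so that $\log|T|\sim j\log(N/j)$. The $j$-th largest coordinate of $g$ is $(1+o_P(1))\sqrt{2\log(N/j)}$. Also $w(T\cup-T)^2\le2\log(2|T|)$. Hence $r\sim2\log|T|$, and $r=o(N)$.

Condition on the spectrum as before. Let $\lambda=\lambda_\theta+\alpha t^-$, now with $\alpha>1$, and write $y=y(\lambda)$. For $0<d<\min(\lambda-\lambda_1(W),1/y)$, put $s=d/(1-yd)$. For each fixed $v$, Markov's inequality gives
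$$P(v^*Rv\ge y)\le E\,e^{s\,g^*(R-yI)g/2}=\exp\Big(-\frac N2\Big[-\log(1-yd)-\int_{\lambda-d}^\lambda m_N\Big]\Big).$$

In case (i), take $d=(y-m(\lambda))/\nu$. The bracket equals
$$(y-m(\lambda))d-\nu d^2/2+o(\rho)=(\alpha^2+o(1))\rho .$$
In case (ii), take $d=(1-\epsilon)\alpha t^-$. The bracket is at least
$$\int_{\lambda-d}^\lambda(y-m_N)=\big(\alpha^{3/2}(1-\epsilon^{3/2})+o(1)\big)\rho .$$
For small $\epsilon$, a union bound over the $e^{(1+o(1))r/2}$ points of $T$ gives $P(\Delta\ge\alpha t^-)\to0$. Since $j\ge\sqrt n$, we have $\operatorname{Var}\Delta=o(t_n^2)$ in both cases. Therefore $E\Delta\sim t^-$.

*Subspaces.* Let $T$ be the unit sphere of a subspace $V$. Then $\max_vL(v)$ is the top eigenvalue of the model with $vv^*$ replaced by $\Pi_V$. For the GOE this is (1.1). For the population model it follows from $L(v)=\max_xx^*Wx/x^*\Sigma_v^{-1}x$.

Suppose that $\dim V/N$ tends to a limit in $(0,1)$. By Proposition 8.5, the optimized bound (6.2) is then an equality up to $o(1)$. By a diagonal argument, it is an equality up to $o(\rho)$ when $\rho\to0$ slowly enough. The expansions in Section 6.1 now give the upper constants. This completes the proof of Theorems 3.1 and 3.2. ∎

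### 6.4 Uniform Convergence

We prove Theorem 3.3. Suppose first that $r=o(N)$, and let $\lambda$ stay a fixed distance above $\lambda_+$. By Sudakov's inequality, $T$ has an $\epsilon$-net of size $e^{o(N)}$ for each fixed $\epsilon$. Concentration on the sphere and a union bound give
$$\max_{v\in T}|v^*Rv-m(\lambda)|=o_P(1).$$
The function $m-y$ is positive on $(\lambda_+,\lambda_\theta)$ and negative on $(\lambda_\theta,\infty)$. So (6.1) and $L(v)\ge\lambda_1(W)$ give uniform convergence.

Conversely, suppose that uniform convergence holds while $r/N$ is bounded below along a subsequence. Then $E\Delta\to0$, since $\operatorname{Var}\Delta\to0$. Choose $\rho'\to0$ with $\rho'\ge N^{-1/2}$ and $E\Delta=o(\rho')$.

Adding one point to a set raises $E\max|(g,v)|$ by at most $1$. So along the subsequence there are finite sets $T'\subset T$ with $r(T')\sim N\rho'$. The lower bounds, applied to $T'$, give $E\Delta\ge\rho'/C$. This is a contradiction. ∎

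## 7. Summary

For a spike chosen from a set $T$, the quantity $r(T)$ plays the part of the rank. In the ranges of Theorems 3.1 and 3.2, it determines the expected displacement up to the factors $\sqrt2$, $3^{1/3}$ and $1$ above, at and below the transition. These factors are optimal. We have not treated the best lower bound when $r$ is proportional to $n$, or non-Gaussian noise.

## 8. Appendix

We record the auxiliary results used above. The inequalities of Sudakov and Chevet, and concentration on the sphere, can be found in [21].

**Proposition 8.1** (Sudakov–Fernique; see [14]). *Let $X$ and $X'$ be continuous Gaussian processes on a compact set, with equal means and $E(X_s-X_t)^2\le E(X'_s-X'_t)^2$ for all $s,t$. Then $E\max X\le E\max X'$.*

**Proposition 8.2** ([16, Theorem 1]). *For each $\epsilon>0$ there is $C_\epsilon$ such that, for every $N$, there is a random function $\xi$ on $S^{N-1}$ with the following properties. Conditionally on some auxiliary variables, $\xi$ is a centered Gaussian process with variance at most $C_\epsilon$. For every probability measure $\varpi$ on the sphere, the probability measure $\varpi_\xi$ proportional to $e^\xi d\varpi$ satisfies*
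$$E\,\varpi_\xi^{\otimes2}\{(v,z)\le-\epsilon\}\le\epsilon .$$

**Lemma 8.3.** *For every $N\times N$ matrix $B$,*
$$E\max_{v\in T}N|BOv|^2\le C\big(\|B\|_F+w(T)\|B\|\big)^2 .$$

*Proof.* Let $X=O'|X|$ be the polar decomposition of an $N\times N$ standard Gaussian matrix. The factor $O'$ is Haar distributed on $O(N)$ and independent of $|X|$. By invariance, $E|X|=c_N\sqrt N\,I$. The numbers $c_N$ are bounded below, because $\operatorname{tr}|X|\ge\|X\|_F^2/\|X\|$. By Jensen's inequality,
$$c_N^2\,E\max_vN|BO'v|^2\le E\max_v|BXv|^2 .$$
Chevet's inequality bounds $E\max_v|BXv|$ by $C(\|B\|_F+w(T)\|B\|)$, and the variance of this maximum is at most $\|B\|^2$. Passing from $O(N)$ to $SO(N)$ costs at most a factor $2$. ∎

**Proposition 8.4** (Rigidity [17, 18]). *Let $W$ be as in Section 6, and let $b>0$. For large $N$, the following hold with probability at least $1-N^{-10}$. First, $|\lambda_1(W)-\lambda_+|\le N^{b-2/3}$. Second, the empirical distribution function of the eigenvalues is uniformly within $N^{b-1}$ of the semicircle, respectively Marchenko–Pastur, distribution function.*

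**Proposition 8.5** ([19, 20]). *In either model, replace $vv^*$ by $\Pi_V$, where $r=\dim V$ and $r/N$ has a limit in $(0,1)$. The empirical spectral distribution converges in probability to a law whose support has right endpoint*
$$\lim_{n\to\infty}\ \min_{s>\theta}\Big[\Lambda(s)+\frac rn\cdot\frac{k(s)}{s-\theta}\Big].$$
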